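# Learning Optimal Selection Strategies: Logarithmic Regret for Every Offer Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may accept at most $k$ of the offers that reach her before a deadline. Offers arrive according to an unknown inhomogeneous Poisson process, and their values follow an unknown distribution on $[0,1]$. We show that $N$ observed rounds suffice to come within $C\sqrt k/N$ of the optimal expected reward, where $C$ is an absolute constant. No smoothness, density, margin or intensity bound is assumed. Matching lower bounds show that the minimax regret over $T$ rounds has the exact order $k+\sqrt k\ln T$. With a fixed number of offers per round, in contrast, a regret of order $\sqrt T$ is known to be unavoidable. The regret remains logarithmic when the agent stops observing after her $k$-th acceptance.

*2020 MSC:* Primary 60G40, 93E35; secondary 62L05, 68Q32.

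*Keywords:* optimal stopping, house selling, revenue management, Poisson arrivals, minimax regret.

## Introduction

A seller has $k$ identical units and a deadline. Offers come in at random times, and each must be accepted or rejected on the spot. For $k=1$ this is the house-selling or job-search problem. For general $k$ it is the basic model of single-leg revenue management. The optimal rule depends on the arrival intensity and on the offer distribution. We ask how much is lost when both must be learned from earlier rounds.

Ankirchner and Thiel [2] answer this question for the parking problem. They estimate the integrated intensity and use a Taylor expansion to show that the loss is quadratic in the error of a single threshold. This yields logarithmic regret for smooth intensities with known bounds. They suggest that other search problems with random opportunities can be treated similarly.

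Once the opportunities carry random values, there is a serious obstacle. If the offer distribution has an atom near a threshold, a small error in that threshold can cause a loss of first order. For this reason the repeated prophet problem has regret $\Omega(\sqrt T)$, even with two i.i.d. offers per round [11].

We show that Poisson arrivals remove this obstacle entirely. A plug-in rule based on $N$ rounds loses at most $C\sqrt k/N$, for every arrival intensity and every offer distribution. The bound is optimal in both $k$ and $N$. Thus the number of sample rounds needed for an expected loss of $\varepsilon$ is of order $\sqrt k/\varepsilon$, with no term of order $1/\varepsilon^2$.

The proof has two main parts. First, we bound the second derivative of the optimal value with respect to the offer distribution. This derivative contains the density of the offers, but a scaling identity turns the density into a time derivative, which can be integrated out. Second, we replace the unknown time scale by a clock that counts past arrivals. Exchangeability shows that the errors of this clock matter only to second order.

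### Comparison with the literature

With known parameters the problem goes back to Karlin [15], Elfving [8] and Albright [1]. The closest work on learning is by Dervovic, Hassanzadeh, Assefa and Reddy [6]. They consider the same model with independent sample rounds and prove that the reward of a plug-in rule converges in probability to the optimum. To our knowledge, the optimal rate was not known even for $k=1$.

For the discrete-time prophet problem, Jin, Kesselheim, Ma and Singla [14] show that the sample complexity is of order $1/\varepsilon^2$. Regret bounds of order $\sqrt T$, up to logarithms, are proved under various kinds of feedback in [10, 11, 16]. Square-root bounds are also known for general episodic Markov decision processes in continuous time [9].

Faster rates in reinforcement learning have been derived from margin conditions [12] or from curvature and stability conditions [5, 7]. We impose no such conditions. The bounded regret of Arlotto and Gurvich [3] concerns a different question, namely the loss against the hindsight optimum within one round.

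From [2] we take the ideas of estimating only integrated quantities and of seeking a quadratic bound on the loss, as well as the doubling epochs. Our model does not contain the parking problem, in which the payoff depends on the arrival time. Using a scaling identity to control a time derivative is a familiar device for homogeneous evolution equations [4].

## 1 The selection problem in continuous time

An *environment* is a pair $(\Lambda,F)$. Here $\Lambda$ is an atomless measure on $[0,1]$ with total mass $\lambda\in(0,\infty)$, and $F$ is a probability distribution on $[0,1]$. We write $\mathcal M$ for the class of all environments.

The offers of one round are the points $(t,x)$ of a Poisson process with intensity $\Lambda\otimes F$, where $t$ is the arrival time and $x$ the value. The agent accepts at most $k$ offers and receives the sum of their values.

For the analysis we use the *remaining time* $s=\Lambda((t,1])/\lambda$, which runs from $1$ down to $0$. On this scale the offers have intensity $ds\otimes\mu$, where $\mu=\lambda F$. Put
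$$q(y)=\mu((y,1]),\qquad \varphi(y)=\int_y^1q(x)\,dx=\int(x-y)^+\mu(dx).$$

We call any bounded non-increasing $q:[0,1)\to[0,\infty)$ a *tail function*, and extend it to $\mathbb R$ by the constants $q(0)$ and $q(1-)$. Its *thresholds* are defined for $s\ge0$ by $b_0=1$ and
$$b_j'(s)=\int_{b_j(s)}^{b_{j-1}(s)}q(y)\,dy,\qquad b_j(0)=0,\qquad j\ge1. \tag{1.1}$$
With $V_0=0$ and $V_j=b_1+\dots+b_j$ we have
$$V_j'=\varphi(b_j). \tag{1.2}$$

**Lemma 1.1.** *Each $b_j$ is non-decreasing, and $1>b_1\ge b_2\ge\dots\ge0$. Increasing $q$ does not decrease any threshold. For $\theta>0$, the thresholds of $\theta q$ are $b_j(\theta s)$.*

*Proof.* Equation (1.1) reads $b_j'=\varphi(b_j)-\varphi(b_{j-1})$, with $\varphi$ Lipschitz and non-increasing. If $b_{j-1}$ is non-negative and non-decreasing, then $0$ is a subsolution and $b_{j-1}$ is a supersolution. Hence $0\le b_j\le b_{j-1}$ and $b_j'\ge0$. Moreover, $b_1'\le q(0)(1-b_1)$ gives $b_1<1$.

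If $\tilde q\ge q$ and $\tilde b_{j-1}\ge b_{j-1}$, then $b_j$ is a subsolution of the equation for $\tilde b_j$. The second claim follows by induction, and the third by uniqueness. ∎

### Optimality gap

For a selection rule $\pi$, let $J_s$ be the stock at remaining time $s$. Let $\alpha_s(x)\in\{0,1\}$ indicate whether an offer of value $x$ would then be accepted. We write $\Delta(\pi)$ for $V_k(1)$ minus the expected reward of $\pi$. The next statement is classical.

**Theorem 1.2.** *For every rule $\pi$,*
$$\Delta(\pi)=E\int_0^1\mathbf 1_{\{J_s\ge1\}}\int\Big[(x-b_{J_s}(s))^+-\alpha_s(x)\,(x-b_{J_s}(s))\Big]\mu(dx)\,ds. \tag{1.3}$$
*In particular, it is optimal to accept exactly when $x>b_{J_s}(s)$, and the optimal value is $V_k(1)$.*

*Proof.* During a round, $V_{J_s}(s)$ moves from $V_k(1)$ to $0$. It decreases at rate $\varphi(b_{J_s}(s))$ between acceptances, and by the current threshold at each acceptance. Take expectations with the compensation formula and subtract the expected reward. ∎

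### Intuition behind the fast rate

The thresholds move with time. If a threshold is misplaced by $\varepsilon$, an atom of $F$ is misjudged only while the threshold passes it. This lasts for a time of order $\varepsilon$, and each mistake costs at most $\varepsilon$. This argument gives no uniform bound, because the speed of the threshold can be arbitrarily small and the atom arbitrarily heavy. Section 5 shows that these effects balance along the path of the stock.

## 2 Learning optimal rules

The agent faces independent rounds $0,1,2,\dots$ from one unknown environment, with $k$ units in each round.

**Definition 2.1 (Policy).** A *policy* $\pi$ decides on each offer using its time and value, all earlier observations, and possibly independent randomness. Under *full feedback* all offers of a round are observed. Under *censored feedback* the observation of a round ends with the $k$-th acceptance.

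Feedback is full unless stated otherwise. If $\pi_N$ is the rule used in round $N$, the *regret* is
$$\mathcal R^\pi_{\Lambda,F}(T)=\sum_{N=0}^TE\,\Delta(\pi_N).$$

**Algorithm (Threshold updating with a counting clock, TUC).** Use any rule in round $0$. In round $N\ge1$ do the following.

1. Pool the offers $(t_1,x_1),\dots,(t_n,x_n)$ of the $N$ earlier rounds, and set $M=n+1$.
2. Compute
$$\hat q(y)=\frac{1+\#\{i:x_i>y\}}{N},\qquad \hat s(t)=\frac{\#\{i:t_i>t\}}{M}.$$
3. Compute the thresholds $\hat b_1,\dots,\hat b_k$ of $\hat q$ from (1.1).
4. With $j\ge1$ units left, accept the offer $(t,x)$ if and only if $x>\hat b_j(\hat s(t))$.

The algorithm has no tuning parameter.

## 3 Main results

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Theorem 3.1 (Upper bound on $\mathcal M$).** *For all $k,N\ge1$ and every environment, the rule of the TUC algorithm in round $N$ satisfies*
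$$E\,\Delta(\pi_N)\le C\,\frac{\sqrt k}{N}.$$
*Consequently, for all $T\ge0$,*
$$\sup_{(\Lambda,F)\in\mathcal M}\mathcal R^{TUC}_{\Lambda,F}(T)\le C\big(k+\sqrt k\ln(T+1)\big).$$

We prove this in Section 6. Call an environment *homogeneous* if $\Lambda$ is a multiple of Lebesgue measure.

**Theorem 3.2 (Censored feedback).** *Under censored feedback the following hold, with policies that depend only on $k$.*

*(a) There is a policy such that, in every environment,*
$$\mathcal R^\pi_{\Lambda,F}(T)\le \frac Cp\big(k+\sqrt k\ln(T+1)\big),\qquad p=P(\mathrm{Poi}(\lambda)<k).$$

*(b) There is a policy such that, in every homogeneous environment,*
$$\mathcal R^\pi_{\Lambda,F}(T)\le C\Big(1+\frac\lambda k\Big)\big(k+\sqrt k\ln(T+1)\big).$$

We prove this in Section 7. Let $\mathcal H$ be the class of homogeneous environments with $\lambda\le k+3\sqrt k$.

**Theorem 3.3 (Lower bound).** *For every $k\ge1$, every policy and all $N,T\ge0$,*
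$$\sup_{\mathcal H}E\,\Delta(\pi_N)\ge c\,\frac{\sqrt k}{N+1},\qquad \sup_{\mathcal H}\mathcal R^\pi_{\Lambda,F}(T)\ge c\sqrt k\ln(T+1),\qquad \sup_{\mathcal M}\mathcal R^\pi_{\Lambda,F}(T)\ge\frac k4.$$

Theorems 3.1 and 3.3 determine the minimax regret up to absolute constants:
$$\inf_\pi\sup_{(\Lambda,F)\in\mathcal M}\mathcal R^\pi_{\Lambda,F}(T)\asymp k+\sqrt k\ln(T+1).$$
Under censored feedback, the coefficient $\sqrt k$ of $\ln T$ is optimal on the class of all environments with $\lambda\le k+3\sqrt k$, where $p\ge c$. It is also optimal on the homogeneous environments with $\lambda\le Lk$, for any fixed $L\ge4$. We do not know whether the dependence on $\lambda$ in Theorem 3.2 can be removed in general.

The remaining structural assumption, that $F$ does not change during a round, cannot simply be dropped.

**Proposition 3.4.** *If the offer distribution may depend on the arrival time, then the minimax regret for $k=1$ is at least $c\sqrt T$.*

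Both lower bounds are proved in Section 8.

## 4 Preliminary considerations

Consider a chain that makes at most $m$ jumps along a fixed sequence of states, with bounded time-dependent rates. We construct it from independent standard exponential variables $\xi_1,\dots,\xi_m$. The $i$-th jump occurs when the rate, integrated since the previous jump, reaches $\xi_i$.

**Lemma 4.1.** *In this construction, raising the rates does not delay any jump. Multiplying all rates by $\theta>0$ changes the law of the chain by at most $\frac12\sqrt m\,|\ln\theta|$ in total variation.*

*Proof.* The first claim follows by induction over the jumps. Multiplying the rates by $\theta$ amounts to giving the $\xi_i$ the rate $\theta$. The score of this family with respect to $\ln\theta$ is $m-\theta\sum_i\xi_i$, which has variance $m$. The derivative of the probability of an event is the covariance of its indicator with the score. It is therefore at most $\frac12\sqrt m$ in absolute value. ∎

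Write $\Gamma_j(x)=P(\mathrm{Poi}(x)\ge j)$, so that $\Gamma_j'=\Gamma_{j-1}-\Gamma_j$.

**Lemma 4.2.** *Let $X$ start at $0$ and jump from $j-1$ to $j$ at rate $c_j(s)$, where the rates are bounded and $c_j\le c_{j+1}$. Then $P(X_s=j-1)\le j^{-1/2}$ for all $s\ge0$ and $j\ge1$.*

*Proof.* Let $P_j(s)=P(X_s\ge j)$, so that $P_j'=c_j(P_{j-1}-P_j)$. Define the continuous non-decreasing function $x_j$ by $P_j=\Gamma_j(x_j)$. We show by induction that
$$P_{j-1}\le\Gamma_{j-1}(x_j). \tag{4.1}$$
This is trivial for $j=1$. If it holds for $j$, then wherever $P_j>0$,
$$\Gamma_j'(x_j)\,x_j'=c_j(P_{j-1}-P_j)\le c_j\,\Gamma_j'(x_j).$$
So $x_j$ is Lipschitz with $0\le x_j'\le c_j\le c_{j+1}$. The function $z=\Gamma_{j+1}(x_j)$ satisfies $z(0)=0$ and
$$z'=(P_j-z)\,x_j'\le c_{j+1}(P_j-z).$$
Hence $z\le P_{j+1}$, that is, $x_j\le x_{j+1}$. This is (4.1) for $j+1$.

By (4.1), $P(X_s=j-1)\le P(\mathrm{Poi}(x_j)=j-1)$. For $j\ge2$, Stirling's formula bounds this by $(2\pi(j-1))^{-1/2}\le j^{-1/2}$. ∎

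**Lemma 4.3.** *For every tail function, all $j\ge1$ and all $s\ge0$:*

1. *$b_{j-1}(s)-b_j(s)\le j^{-1/2}$;*
2. *$s\,b_j'(s)\le\frac12\sqrt j$;*
3. *if $y\in[0,1)$ and $q\le\gamma$ on $(y,1)$, then $(b_j(s)-y)^+\le\Gamma_j(\gamma s)$.*

*Proof.* Let $c_j=\int_0^1q\big((1-v)b_j+vb_{j-1}\big)dv$. By Lemma 1.1, $c_j(s)$ is non-decreasing in $j$ and non-increasing in $s$. Equation (1.1) becomes $b_j'=c_j(b_{j-1}-b_j)$. Therefore
$$b_j(s)=P(X_s\ge j) \tag{4.2}$$
for the birth process $X$ with rates $c_j$, and Lemma 4.2 gives (1).

For $\theta>1$, the process $s\mapsto X_{\theta s}$ has rates $\theta c_i(\theta s)\le\theta c_i(s)$. Lemma 4.1, applied to the first $j$ jumps, yields $b_j(\theta s)\le b_j(s)+\frac12\sqrt j\ln\theta$. Letting $\theta\downarrow1$ proves (2).

For (3), the functions $z_j=(b_j-y)^+$ satisfy $z_0\le1$, $z_j(0)=0$ and $z_j'\le\gamma(z_{j-1}-z_j)$ almost everywhere. Induction gives $z_j(s)\le\Gamma_j(\gamma s)$. ∎

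Next we linearize (1.1). Put $a_j=q(b_j)$ for $j\ge1$, and $a_0=0$. For a bounded measurable function $f$ on $[0,1]$, write
$$f_j(s)=\int_{b_j(s)}^{b_{j-1}(s)}f(y)\,dy.$$
Let $u=Af$ be the solution of
$$u_0=0,\qquad u_j'=-a_ju_j+a_{j-1}u_{j-1}+f_j,\qquad u_j(0)=0. \tag{4.3}$$
Let $p_{r,s}(i,j)$ be the transition probabilities of the birth process that leaves state $i$ at rate $a_i$. Then
$$(Af)_j(s)=\int_0^s\sum_{i=1}^jf_i(r)\,p_{r,s}(i,j)\,dr. \tag{4.4}$$
So $f\mapsto(Af)_j(s)$ is a positive linear functional. Differentiating (1.1) shows that $s\,b_j'(s)$ solves (4.3) with $f=q$. This gives the scaling identity
$$(Aq)_j(s)=s\,b_j'(s). \tag{4.5}$$

**Lemma 4.4.** *Let $j\ge1$, $f\ge0$ and $\alpha,\beta\ge0$. Suppose that $f\le\alpha q$ on $\{q\ge j/8\}$ and that $\|f\mathbf 1_{\{q<j/8\}}\|_{L^2[0,1]}\le\beta$. Then, for $s\in[0,1]$,*
$$(Af)_j(s)+s f_j(s)\le\alpha\sqrt j+8\beta/\sqrt j.$$

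*Proof.* By (4.5) and Lemma 4.3(2), the function $\alpha q$ contributes at most $\alpha\sqrt j$. It remains to treat an $f$ that vanishes outside $\{q<j/8\}$.

For $i>j/2$, the set $[b_i,b_{i-1}]\cap\{q<j/8\}$ has length at most $8/j$. This is trivial for $j<8$. For $j\ge8$, Lemma 4.3(3) and Chebyshev's inequality bound the length by $P(\mathrm{Poi}(j/8)\ge3j/8)\le2/j$. Hence
$$f_i\le\beta\sqrt{8/j}\qquad\text{for } i>j/2.$$

The sums $z_j(s)=\sum_{i=1}^jp_{r,s}(i,j)$, with $z_0=0$, satisfy $z_j(r)=1$ and $z_j'=-a_jz_j+a_{j-1}z_{j-1}$. Since $a_{j-1}\le a_j$, induction gives $z_j\le1$. So the terms with $i>j/2$ contribute at most $\beta\sqrt{8/j}$ to (4.4).

For $i\le j/2$, Lemma 4.2 gives $p_{r,s}(i,j)\le\sqrt{2/j}$, and $\sum_if_i\le\beta$. The claim follows from $2\sqrt8+\sqrt2<8$. ∎

A *stock process* with rates $a_j(s)$ starts from $k$ at $s=1$. As $s$ decreases, it moves from $j\ge1$ to $j-1$ at rate $a_j(s)$. Let $G_0=0$, and let $G_1,\dots,G_k$ be Lipschitz functions that vanish at $s=0$. Dynkin's formula reads
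$$G_k(1)=E\int_0^1\big[G_j'+a_j(G_j-G_{j-1})\big]_{j=J_s}\,ds. \tag{4.6}$$
Here and below, such a bracket is evaluated at time $s$ and is zero when $J_s=0$. Each state is left at most once, so
$$E\int_0^1a_j(s)\mathbf 1_{\{J_s=j\}}\,ds\le1. \tag{4.7}$$

## 5 Optimality gap of the estimated thresholds

In this section the agent is told the true remaining time $s$. Let $q$ be the true tail function, and let $\hat q$ be any tail function with $\inf\hat q>0$. Quantities belonging to $\hat q$ carry a hat. Put
$$\delta=q-\hat q,\qquad\psi(y)=\int_y^1\delta(x)\,dx.$$

Let $W^\circ$ be the expected reward of the rule that, with $j$ units left, accepts when $x>\hat b_j(s)$. Its stock process $K$ has rates $q(\hat b_j(s))$, and it earns at rate $\varphi(\hat b_j)+q(\hat b_j)\hat b_j$. Formula (4.6) with $G=\hat V$ gives
$$W^\circ=\hat V_k(1)+E\int_0^1\psi\big(\hat b_{K_s}(s)\big)\,ds. \tag{5.1}$$

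We measure the error of $\hat q$ by
$$\varepsilon_j=\sup_y\frac{|\delta(y)|}{j+\min\{q(y),\hat q(y)\}},\qquad D=\sum_{j=1}^k\sqrt j\,\varepsilon_j^2,\qquad H=\big\|\delta^2/\hat q\big\|_{L^2[0,1]}.$$
The following deterministic bound is quadratic in the error and involves no derivative of $q$.

**Proposition 5.1.** *We have $V_k(1)-W^\circ\le170\,D+16\sqrt k\,H$.*

*Proof.* Suppose first that $q$ and $\hat q$ are smooth. Let $q_\theta=\hat q+\theta\delta$ for $\theta\in[0,1]$, and let $v(\theta)$ be the value $V_k(1)$ belonging to $q_\theta$. Note that $q_\theta\ge\min\{q,\hat q\}$ and $q_\theta\ge(1-\theta)\hat q$.

In Steps 1–3 we fix $\theta<1$. The symbols $b_j,V_j,a_j,A$ refer to $q_\theta$, and $J$ is the stock process with rates $a_j$. Dots denote derivatives in $\theta$.

*Step 1: the second derivative.* Differentiating (1.1) and (1.2) gives $\dot b=A\delta$ and
$$\dot V_j'+a_j(\dot V_j-\dot V_{j-1})=\psi(b_j), \tag{5.2}$$
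$$\ddot V_j'+a_j(\ddot V_j-\ddot V_{j-1})=|q_\theta'(b_j)|\,\dot b_j^2-2\delta(b_j)\,\dot b_j.$$
By (4.6),
$$v''(\theta)=E\int_0^1\Big[|q_\theta'(b_j)|\,\dot b_j^2-2\delta(b_j)\,\dot b_j\Big]_{j=J_s}ds. \tag{5.3}$$

*Step 2: removing the density.* Let $h=\delta^2/q_\theta$ and $u=Ah$. The Cauchy–Schwarz inequality and (4.5) give
$$\dot b_j^2=(A\delta)_j^2\le(Aq_\theta)_j\,(Ah)_j=s\,b_j'\,u_j.$$
Since $a_j'=-|q_\theta'(b_j)|\,b_j'$, it follows that
$$|q_\theta'(b_j)|\,\dot b_j^2\le-s\,a_j'\,u_j.$$
Now take $G_j=s\,a_ju_j\ge0$. By (4.3),
$$G_j'+a_j(G_j-G_{j-1})=s\,a_j'\,u_j+a_j(u_j+s\,h_j).$$
Formulas (4.6) and (4.7) therefore yield
$$E\int_0^1\big[|q_\theta'(b_j)|\,\dot b_j^2\big]_{j=J_s}ds\le\sum_{j=1}^k\sup_{s\le1}\big(u_j(s)+s\,h_j(s)\big).$$
On $\{q_\theta\ge j/8\}$ we have $|\delta|\le9\varepsilon_jq_\theta$, and hence $h\le81\varepsilon_j^2q_\theta$. Moreover, $\|h\|_{L^2}\le H/(1-\theta)$. By Lemma 4.4, the last sum is at most
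$$81D+\frac{16\sqrt k\,H}{1-\theta}. \tag{5.4}$$

*Step 3: the cross term.* On $\{q_\theta<j/8\}$ we have $|\delta|\le2j\varepsilon_j$. Lemma 4.4 with $f=|\delta|$ gives $|\dot b_j|\le25\sqrt j\,\varepsilon_j$.

Let $\tilde J$ be any stock process with rates $\tilde a_j\ge\min\{q(b_j),\hat q(b_j)\}$. Then $|\delta(b_j)|\le\varepsilon_j(j+\tilde a_j)$. Since $\varepsilon_j$ is non-increasing in $j$, we also have $j^{3/2}\varepsilon_j^2\le\frac32D$ for $j\le k$. With (4.7) we obtain
$$E\int_0^1\big[|\delta(b_j)\,\dot b_j|\big]_{j=\tilde J_s}ds\le25\Big(\max_{j\le k}j^{3/2}\varepsilon_j^2+D\Big)\le63D. \tag{5.5}$$
Combining (5.3)–(5.5) gives $v''(\theta)\le207D+16\sqrt k\,H/(1-\theta)$. By Taylor's formula,
$$v(1)-v(0)-v'(0)=\int_0^1(1-\theta)\,v''(\theta)\,d\theta\le104D+16\sqrt k\,H. \tag{5.6}$$

*Step 4: the plug-in rule.* Apply (4.6) to the process $K$, with $G=\dot V$ taken at $\theta=0$. The rates of $K$ are $\hat q(\hat b_j)+\delta(\hat b_j)$. By (5.2) and (5.1),
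$$v(0)+v'(0)=W^\circ+E\int_0^1\big[\delta(\hat b_j)\,\dot b_j\big]_{j=K_s}ds.$$
The last term is at most $63D$ by (5.5). Together with (5.6), this proves the claim in the smooth case.

*Step 5: general tail functions.* Convolve $q$ and $\hat q$ with the same smooth probability density, and let its support shrink to $0$. Since the minimum is concave, this does not increase any $\varepsilon_j$. The quantity $H$ converges by dominated convergence, and the thresholds converge uniformly on $[0,1]$ by Gronwall's lemma.

By (4.2) and $\inf\hat q>0$, each $\hat b_j$ with $j\ge1$ is strictly increasing. So $\hat b_j(s)$ is a continuity point of $q$ for all but countably many $s$. The rates of $K$ therefore converge boundedly and almost everywhere. Hence $W^\circ$ converges by (5.1), and the inequality passes to the limit. ∎

**Lemma 5.2.** *For the estimator $\hat q$ of the TUC algorithm in round $N\ge1$,*
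$$E\,\varepsilon_j^2\le\frac C{Nj},\qquad E\,H\le\frac CN,\qquad E\,\|\delta\|_\infty^2\le C\,\frac{1+N\lambda}{N^2}.$$

*Proof.* In distribution, $N\hat q(y)=1+\Pi(Nq(y))$ as a process in $y$, where $\Pi$ is a Poisson process of rate one. Put
$$Z(u)=1+\Pi(u)-u,\qquad\Theta=\sup_{u\ge0}\frac{1+u}{1+\Pi(u)}\ge1.$$
Then $N|\delta(y)|=|Z(Nq(y))|$. Doob's inequality gives
$$E\sup_{u\le w}Z(u)^4\le C(1+w)^2, \tag{5.7}$$
which implies the third claim.

If $S_m$ denotes the $m$-th jump time of $\Pi$, then $\Theta\le1+\sup_mS_m/m$. Since $S_m/m$ is a reverse martingale, $E\,\Theta^4\le C$.

With $a=Nj\ge1$ we have $\varepsilon_j\le\Theta\sup_u|Z(u)|/(a+u)$. Applying (5.7) on each block $2^la\le a+u\le2^{l+1}a$ gives
$$E\sup_u\frac{Z(u)^4}{(a+u)^4}\le C\sum_{l\ge0}(2^la)^{-2}\le\frac C{a^2}.$$
The first claim follows by the Cauchy–Schwarz inequality.

Finally, $\delta(y)^2/\hat q(y)\le\Theta\,Z(u)^2/(N(1+u))$ at $u=Nq(y)$. Hence
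$$E\,H\le\frac{(E\,\Theta^2)^{1/2}}N\Big(\int_0^1\frac{E\,Z(Nq(y))^4}{(1+Nq(y))^2}\,dy\Big)^{1/2}\le\frac CN.\qquad∎$$

## 6 Proof of Theorem 3.1

It remains to replace the true remaining time by the counting clock. Condition on the number $n=M-1$ of past offers and on their unordered values. This fixes $\hat q$, and $\hat q\le M/N$. Let $W$ be the conditional expected reward of the TUC rule, averaged over the past arrival times and the new round.

**Proposition 6.1.** *We have*
$$W\ge W^\circ-C\sqrt k\,\Big(\frac1N+\frac\lambda M+\frac{\|\delta\|_\infty}{\sqrt M}\Big).$$

*Proof.* On the scale of remaining time, the past arrivals are $n$ independent uniform points. Order them as
$$1=\sigma_0>\sigma_1>\dots>\sigma_n>\sigma_M=0.$$
Put $r_i=1-i/M$. In the $i$-th *cell* $(\sigma_i,\sigma_{i-1})$ the clock shows $r(s)=r_i$. Let $J$ be the stock process of the TUC rule, and let $I_i=J_{\sigma_i}$. We split each accepted value into the threshold in force and the excess over it.

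*Step 1: the thresholds.* The thresholds of the offers accepted in cell $i$ add up to $\hat V_{I_{i-1}}(r_i)-\hat V_{I_i}(r_i)$. Since $\hat V_j'=\hat\varphi(\hat b_j)$ is non-increasing,
$$\hat V_j(r_{i-1})-\hat V_j(r_i)\le\hat\varphi(\hat b_j(r_i))/M.$$
By telescoping, the sum over all cells is at least
$$\hat V_k(1)-\frac1M\sum_{i=1}^M\hat\varphi\big(\hat b_{I_{i-1}}(r_i)\big).$$
The function $\hat\varphi$ is Lipschitz with constant $M/N$. By Lemma 4.3(1), replacing $I_{i-1}$ by $I_i$ changes this expression by at most $N^{-1}\sum_{j\le k}j^{-1/2}\le2\sqrt k/N$.

*Step 2: the excess.* The expected total excess is $E\,\varphi(\hat b_{J_U}(r(U)))$, where $U$ is an independent uniform point. By exchangeability, $U$ falls into cell $i$ with probability $1/M$, independently of the order statistics of the $M$ points $\sigma_1,\dots,\sigma_n,U$.

On this event, the lengths of cells $1,\dots,i-1$ and of the elapsed part of cell $i$ are the first $i$ spacings of these $M$ points, counted from $1$. Let $1-B$ be the smallest of the points. Given $B$, the other $n$ points are uniform on $(1-B,1)$. So the first $M$ spacings have the law of the $M$ cell lengths, all multiplied by an independent factor $B$. Here $P(B\le x)=x^M$, and thus $E|\ln B|=1/M$.

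The rates of $J$ are constant within each cell. Shrinking all cells by $B$ is therefore the same as multiplying all rates by $B$. By Lemma 4.1, the law of $J_U$, given that $U$ lies in cell $i$, is within $\sqrt k/(2M)$ of the law of $I_i$ in total variation. Since $0\le\varphi\le\lambda$ on $[0,1]$, Steps 1 and 2 give
$$W\ge\hat V_k(1)+\frac1M\sum_{i=1}^ME\,\psi\big(\hat b_{I_i}(r_i)\big)-\frac{2\sqrt k}N-\frac{\lambda\sqrt k}{2M}. \tag{6.1}$$

*Step 3: comparison with the true clock.* Let $\rho=\max_i|\sigma_i-r_i|+1/M$. Then $|r(s)-s|\le\rho$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\rho\le C/\sqrt M$.

Construct $J$ and $K$ from the same exponential variables. Set $K_s=k$ for $s>1$, and continue $K$ to $s<0$ with its rates at $s=0$. The rates $q(\hat b_j(s))$ are non-increasing in $s$, so Lemma 4.1 gives
$$K_{s-\rho}\le J_s\le K_{s+\rho}.$$
For $u\in[r_i,r_{i-1}]$ we have $|u-\sigma_i|\le\rho$, and hence $K_{u-2\rho}\le I_i\le K_{u+2\rho}$. By Lemma 4.3(1),
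$$\big|\hat b_{I_i}(r_i)-\hat b_{K_u}(u)\big|\le\big(\hat b_{I_i}(r_{i-1})-\hat b_{I_i}(r_i)\big)+\sum_{j=1}^kj^{-1/2}\,\mathbf 1_{\{K_{u-2\rho}<j\le K_{u+2\rho}\}}.$$
Each indicator is non-zero on a set of $u$ of length at most $4\rho$. Summed over $i$, the first terms on the right give
$$\hat b_k(1)-\hat b_{I_M}(0)+\sum_{i=1}^M\big(\hat b_{I_i}(r_{i-1})-\hat b_{I_{i-1}}(r_{i-1})\big)\le1+2\sqrt k.$$
Therefore
$$\sum_{i=1}^M\int_{r_i}^{r_{i-1}}\big|\hat b_{I_i}(r_i)-\hat b_{K_u}(u)\big|\,du\le\frac{3\sqrt k}M+8\rho\sqrt k\le11\rho\sqrt k.$$
The function $\psi$ is Lipschitz with constant $\|\delta\|_\infty$. Comparing (6.1) with (5.1) completes the proof. ∎

Since $n\sim\mathrm{Poi}(N\lambda)$,
$$E\frac1M=\frac{1-e^{-N\lambda}}{N\lambda}\le\frac2{1+N\lambda}.$$
Thus $E[\lambda/M]\le2/N$. Lemma 5.2 and the Cauchy–Schwarz inequality give $E[\|\delta\|_\infty/\sqrt M]\le C/N$. Propositions 5.1 and 6.1, together with Lemma 5.2, now yield
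$$E\,\Delta(\pi_N)\le C\sum_{j=1}^k\frac{\sqrt j}{Nj}+C\,\frac{\sqrt k}N\le C\,\frac{\sqrt k}N.$$
Round $0$ costs at most $k$. Summing over $N$ proves Theorem 3.1. ∎

## 7 Censored feedback: Proof of Theorem 3.2

Divide the rounds into epochs of lengths $m=1,2,4,\dots$, and use a single rule throughout each epoch. The first rule is arbitrary. We condition on everything that precedes a given epoch of length $m$.

Let $\tau_i$ be the calendar time of the $k$-th acceptance in round $i$ of the epoch, with $\tau_i=1$ if there is none. For the analysis, append independent rounds $m+1,m+2,\dots$ with $\tau_i=1$. Below we construct an infinite i.i.d. sequence of complete rounds, of which the first $S$ are known to the agent. The number $S$ is random.

In the next epoch she uses the TUC rule computed from the first $N$ of these rounds, where $N$ is the largest power of two not exceeding $S$. If $S=0$, she uses any rule. Gaps are non-negative, so we may sum the bound of Theorem 3.1 over the possible values of $N$. For every $z>0$, her expected gap is at most
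$$k\,P(S<z)+\sum_{l\ge0:\ 2^l>z/2}\frac{C\sqrt k}{2^l}\le k\,P(S<z)+\frac{C\sqrt k}z. \tag{7.1}$$

*(a)* Call round $i$ *active* at time $t$ if $\tau_i\ge t$. At each time $t$, let the $r$-th constructed round copy the offers of the active round with the $r$-th smallest index. This selection is predictable in the joint filtration of all rounds.

The first $R$ constructed rounds, marked by their index, therefore have the compensator $\Lambda\otimes F\otimes(\text{counting measure})$. By Watanabe's theorem, a marked point process whose compensator is deterministic and atomless in time is a Poisson process [13, Theorem II.4.8]. So the constructed rounds are i.i.d. with the correct law.

Let $S$ be the number of rounds of the epoch that do not sell out. Then the first $S$ constructed rounds use only observed offers. A round with fewer than $k$ offers cannot sell out, so Chernoff's bound gives $P(S<mp/2)\le e^{-mp/8}$. By (7.1), the next epoch costs at most
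$$2mk\,e^{-mp/8}+C\sqrt k/p.$$
The first terms sum to at most $Ck/p$ over $m=1,2,4,\dots$. There are at most $1+\log_2(T+1)$ epochs, which proves (a).

*(b)* Concatenate the segments $[0,\tau_i]$ of the rounds $i=1,2,\dots$. By the strong Markov property, the result is a homogeneous marked Poisson process. Cut it into rounds of length one, and let $S=\lfloor\tau_1+\dots+\tau_m\rfloor$.

Put $a=\min\{1,k/(2\lambda)\}$. By Markov's inequality, a round has fewer than $k$ offers in $[0,a]$ with probability at least $1/2$, and then $\tau_i\ge a$. For $ma\ge4$, Chernoff's bound gives $P(S<ma/8)\le e^{-m/16}$. By (7.1), the next epoch then costs at most $2mk\,e^{-m/16}+C\sqrt k/a$. The remaining initial epochs cost at most $Ck/a$ in total. Summing proves (b). ∎

## 8 Lower bounds: Proofs of Theorem 3.3 and Proposition 3.4

For $\theta\in[k,k+2\sqrt k]$, consider the homogeneous environment in which offers of value $1$ arrive at rate $\theta$ and uniformly distributed offers arrive at rate $\sqrt k$. It belongs to $\mathcal H$. Its tail function is
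$$q^\theta(y)=\theta+\sqrt k\,(1-y)\in[k,k+3\sqrt k],$$
and we denote its thresholds by $b_j^\theta$.

**Lemma 8.1.** *Let $\theta\in[k,k+\sqrt k]$ and $0<\eta\le\sqrt k$. If $s\in[\frac12,1]$, $j\ge1$ and $|j-ks|\le3\sqrt k$, then*
$$b_j^{\theta+\eta}(s)-b_j^\theta(s)\ge c\,\eta/\sqrt k.$$

*Proof.* We have $q^{\theta+\eta}\ge(1+\frac\eta{4k})q^\theta$. Lemma 1.1 gives $b_j^{\theta+\eta}(s)\ge b_j^\theta(s+\frac{s\eta}{4k})$. By (4.2), $(b_j^\theta)'(u)\ge k\,P(X_u=j-1)$, where $X$ is a birth process with rates in $[k,k+3\sqrt k]$. It therefore suffices to show that
$$P(X_u=m)\ge c/\sqrt k\quad\text{for } u\in[\tfrac12,2] \text{ and integers } m\ge0 \text{ with } |m-ku|\le5\sqrt k. \tag{8.1}$$

Under a reference measure $P_0$, let $X$ be a Poisson process of rate $k$. For $P_0$, the bound (8.1) follows from Stirling's formula. Write the true rate as $k(1+\gamma_r)$, where $\gamma$ is predictable with values in $[0,3/\sqrt k]$. The likelihood ratio $L$ on $[0,u]$ satisfies
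$$\ln L=\int_0^u\ln(1+\gamma_r)\,dX_r-k\int_0^u\gamma_r\,dr\ge\int_0^u\gamma_r\,(dX_r-k\,dr)-\frac{9X_u}{2k}.$$
Under $P_0(\,\cdot\mid X_u=m)$, the process $X$ has intensity $(m-X_r)/(u-r)$. This intensity has mean $m/u$ and variance at most $m/(u(u-r))$. Since $m\le7k$,
$$E_0[\ln L\mid X_u=m]\ge-\frac3{\sqrt k}\big(|m-ku|+2\sqrt m\big)-\frac{9m}{2k}\ge-C.$$
Jensen's inequality gives $P(X_u=m)\ge e^{-C}P_0(X_u=m)$, which proves (8.1). ∎

*Proof of Theorem 3.3.* For the first two claims we may assume that the policy accepts every offer of value $1$ while stock lasts. Indeed, simulate the given policy, and accept both its choices and all offers of value $1$ until the stock runs out. Every choice that is lost is replaced by an offer of value $1$, so the reward does not decrease.

Fix a round $N$ and $s\in[\frac{15}{16},1]$. Consider the event
$$\mathcal G_s=\{J_s\ge1,\ |J_s-ks|\le3\sqrt k\}.$$
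Let $Y$ and $Y'$ count the offers of value $1$ and the other offers received so far in this round. By Markov's inequality, $P(Y+Y'\ge k)\le1/4$. Outside this event, $J_s\ge1$ and
$$|J_s-ks|\le|Y-k(1-s)|+Y'.$$
The right-hand side has mean at most $\sqrt{3k/16}+3\sqrt k/16<\frac34\sqrt k$. Hence $P_\theta(\mathcal G_s)\ge1/2$ for every $\theta$.

We now use Le Cam's two-point method. Let $\theta\in[k,k+\sqrt k]$ and $\eta=\sqrt{k/(8(N+1))}$. The Kullback–Leibler divergence between the laws of rounds $0,\dots,N$ under $\theta+\eta$ and $\theta$ is at most $(N+1)\eta^2/k=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the measure $P_\theta\wedge P_{\theta+\eta}$ gives $\mathcal G_s$ mass at least $1/4$.

Write $b=b^\theta_{J_s}(s)$ and $\tilde b=b^{\theta+\eta}_{J_s}(s)$. For $x\in(b,\tilde b)$, the integrands of (1.3) in the two environments add up to at least $\min\{x-b,\tilde b-x\}$, whatever the decision. Integrating against $\sqrt k\,dx$ gives $\sqrt k\,(\tilde b-b)^2/4$. With Lemma 8.1 we obtain
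$$E_\theta\,\Delta(\pi_N)+E_{\theta+\eta}\,\Delta(\pi_N)\ge c\sqrt k\,\frac{\eta^2}k=\frac{c\sqrt k}{8(N+1)}.$$
Integrating over $\theta\in[k,k+\sqrt k]$ yields
$$\frac1{2\sqrt k}\int_k^{k+2\sqrt k}E_\theta\,\Delta(\pi_N)\,d\theta\ge c\,\frac{\sqrt k}{N+1}.$$
This proves the first claim. The prior does not depend on $N$, so summing over $N$ proves the second.

For the third claim, consider round $0$. Let $F$ put mass $m^{-2}$ on $1$ and the rest on $\frac12$. Let $\Lambda$ spread mass $m$ uniformly over $[0,\frac12]$, and mass either $0$ or $m^3$ over $(\frac12,1]$. The expected number $z$ of acceptances in $[0,\frac12]$ is the same in both environments.

As $m\to\infty$, the two optimal values tend to $k/2$ and $k$. The two rewards are at most $z/2+1/m$ and $k-z/2+1/m$. So the gaps add up to at least $k/2-o(1)$. ∎

*Proof of Proposition 3.4.* Let $\eta=1/(10\sqrt{T+1})$. In $[0,\frac12]$, offers of value $\frac12$ arrive with total intensity $1$. In $(\frac12,1]$, offers of value $1$ arrive with total intensity $m_\pm$, where $1-e^{-m_\pm}=\frac12\pm\eta$. Arrival times are uniform within each half.

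We have $m_-\ge\frac12$ and $m_+-m_-\le5\eta$. Over $T+1$ rounds, the Kullback–Leibler divergence is therefore at most $1/2$, and so is the total variation distance.

Let $\mathcal A$ be the event that, in a given round, the agent accepts an offer in the first half. Her gaps in the two environments are at least $\eta P_+(\mathcal A)$ and $\eta(1-e^{-1}-P_-(\mathcal A))$. Their sum is at least $\eta(\frac12-e^{-1})$. Summing over the rounds proves the claim. ∎
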